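# Reliable Active Apprenticeship Learning under Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable apprentice must query an expert whenever it is unsure of the optimal action. In a general Markov environment, the number of queries it needs is the eluder dimension of the policy class, which is infinite even for thresholds. We ask how much of this cost remains when the optimal policy induces a *reversible* Markov chain. With no assumption on mixing, about $\sqrt T$ queries suffice over $T$ rounds, and the star number $\mathfrak s$ replaces the eluder dimension. For a finite class $\Pi$ and fixed $\mathfrak s$, the bound is $\sqrt T(\log|\Pi|)^{\lfloor\log_2\mathfrak s\rfloor/2}$ up to factors polylogarithmic in $T$, and we construct classes attaining both exponents. For two actions we prove a trichotomy covering all classes: the optimal query complexity is $O(1)$, $\Theta(\sqrt T)$, or $T$. The square-root bound for infinite classes fails when there are infinitely many actions. Finally, for Massart noise with gap $\Delta$ that does not bias the dynamics, the rate is $\sqrt T/\Delta$.

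**Keywords:** Apprenticeship Learning, Reliable Learning, Active Learning, Reversible Markov Chains, Star Number, Eluder Dimension

## 1. Introduction

Suppose a program is put in charge of a queue. It should start a backup server whenever the queue is longer than some threshold, which only the operator knows. It may call the operator, but it may never guess. If the queue only ever grows, each round presents a length never seen before, and the program may have to call every time. A queue in equilibrium behaves differently: each sequence of lengths is exactly as likely as the same sequence read backwards. Does this symmetry alone let the program call less often, even if the queue takes far longer than the horizon to mix?

We study this question in the model of *reliable active apprenticeship learning* of Hanneke, Yang, Wang, and Song (2025). There are a state space $\mathcal S$, an action set $\mathcal A$, a known class $\Pi\subseteq\mathcal A^{\mathcal S}$, and an unknown optimal policy $\pi^*\in\Pi$. An environment $P$ draws the first state $s_1$ from a distribution $P_0$. In each round $t\le T$, the learner either picks an action $a_t$ itself, or queries an oracle and executes its answer $a_t\sim P(\cdot|s_t)$. The next state is drawn from $P(\cdot|s_t,a_t)$. The learner is *reliable* if every action it picks itself agrees with $\pi^*$. The oracle is *realizable* if it always answers $\pi^*(s_t)$.

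Hanneke et al. prove that the optimal number of queries in the realizable case is $\min\{\mathfrak e_{\pi^*},T\}$, where $\mathfrak e_{\pi^*}$ is the eluder dimension. Their hard environment moves in one direction along a fixed list of states. At the other extreme, for independent states, the expected number of queries is $O(\mathfrak s\log T)$.

Reversible chains lie between these extremes. They include birth–death queues, random walks on undirected graphs, and Metropolis dynamics (Kelly, 1979). We show that they have a rate of their own, $\sqrt T$. The learners are those of Hanneke et al., and they need no knowledge of the dynamics.

### 1.1. Related Work

Reliable learning originates with Rivest and Sloan (1988). It was developed as KWIK learning for adversarial sequences by Li, Littman, and Walsh (2008), and as perfect selective classification for independent samples by El-Yaniv and Wiener (2010). The basic algorithm is due to Cohn, Atlas, and Ladner (1994). The star number was introduced by Hanneke and Yang (2015), and Li, Kamath, Foster, and Srebro (2022) relate it to the eluder dimension. The bound for independent states follows from a leave-one-out argument (Hanneke, 2016; see also Gärtner and Welzl, 2001). That argument requires exchangeability, which a Markov trajectory lacks.

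Learning from random walks was studied by Aldous and Vazirani (1995) and by Bartlett, Fischer, and Höffgen (2002), for learners that may make mistakes. The standard treatment of dependent data is blocking (Yu, 1994). It costs a factor of the mixing time, and gives nothing when the mixing time exceeds $T$. Another intermediate model for learning with abstention inserts adversarial points into an independent sample (Goel, Hanneke, Moran, and Shetty, 2023; Blanchard, Edelman, Goel, Narayanan, and Yu, 2026). We know of no earlier query bound for reliable learning that exploits reversibility.

Our proofs borrow several ideas. Symmetric random walks on the line set about $\sqrt T$ records (Sparre Andersen, 1954). Diffusive bounds for arbitrary reversible chains are the subject of Markov type (Ball, 1992), and Linial, Magen, and Naor (2002) use walks on graphs of large girth as an obstruction to them. Our coloring lemma adapts an induction of Atminas (2017), whose partition theorem implies that lemma with a doubly exponential constant. The subsampling in Section 5 is the technique of Clarkson and Shor (1989).

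## 2. Summary of Main Results

**Notation:** We write $\log x=\log_2\max\{x,2\}$, and $c$ for universal positive constants that may change from line to line. To avoid questions of measurability, all distributions in an environment are discrete. Given $\pi^*$, define for $\pi\in\Pi$ and $A\subseteq\mathcal S$
$$D_\pi=\{s:\pi(s)\ne\pi^*(s)\},\qquad V(A)=\{\pi\in\Pi:D_\pi\cap A=\emptyset\},\qquad \mathrm{cl}(A)=\mathcal S\setminus\bigcup_{\pi\in V(A)}D_\pi .$$
Thus $\mathrm{cl}(A)$ consists of the states whose optimal action can be deduced from the optimal actions on $A$. Sets of this form are called *closed*. The map $\mathrm{cl}$ is monotone, $A\subseteq \mathrm{cl}(A)$, and $V(\mathrm{cl}(A))=V(A)$.

A time $t$ is *fresh* if $s_t\notin\mathrm{cl}(\{s_1,\dots,s_{t-1}\})$. The reliable learner $\mathbb A_{\rm CAL}$ queries exactly at the fresh times. In the realizable case, every reliable learner must query at these times. Indeed, at a fresh time some other policy would have produced the same history but prescribes a different action. So the realizable problem is to count fresh times.

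**Definition 1** *A* star *centered at $\pi^*$ is a list $(x_1,\pi_1),\dots,(x_r,\pi_r)$ in $\mathcal S\times\Pi$ such that $x_i\in D_{\pi_j}$ if and only if $i=j$. An* eluder sequence *is a list satisfying this condition for all $i\le j$. The suprema of their lengths are the* star number $\mathfrak s_{\pi^*}$ *and the* eluder dimension $\mathfrak e_{\pi^*}$. *Let $\mathfrak s$ and $\mathfrak e$ be the suprema of these over $\pi^*\in\Pi$.*

**Reversible Environments:** Our assumption concerns the chain $K(s,s')=P(s'|s,\pi^*(s))$ induced by the optimal policy.

**Definition 2** *For $B\ge1$, an environment is* $B$-reversible *if there is a probability distribution $\mu$ with $P_0\le B\mu$ and $\mu(s)K(s,s')=\mu(s')K(s',s)$ for all $s,s'$.*

The case $B=1$ is a stationary start. A random walk on a connected graph with $N$ edges has $B\le 2N$ from any starting vertex. Neither condition is useful without the other: a stationary rotation around a long cycle can traverse a long eluder sequence, and so can a reversible walk with a strong drift.

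**The Realizable Case:** Our main result allows any action set.

**Theorem 3** *Let $2\le|\Pi|<\infty$, $m=\lfloor\log_2\mathfrak s_{\pi^*}\rfloor$, $\delta\in(0,1)$, and $\Lambda=\log(BT/\delta)$. In every $B$-reversible environment with a realizable oracle, with probability at least $1-\delta$, the number of queries made by $\mathbb A_{\rm CAL}$ is at most*
$$(c\Lambda^3)^{m+1}\,\big(\mathfrak s_{\pi^*}\log|\Pi|\big)^{m/2}\,\sqrt T .$$

Each doubling of the star number therefore costs a factor of $\sqrt{\log|\Pi|}$. The next theorem shows that this cost is real. In all our lower bounds the transitions ignore the actions, and the learner may know them.

**Theorem 4** *For all integers $m\ge1$, $L\ge2$, and $T\ge L^m$, there are a class $\Pi$ with two actions and a policy $\pi^*\in\Pi$ with*
$$\mathfrak s_{\pi^*}\le3\cdot2^{m-1},\qquad \log(|\mathcal S||\Pi|)\le c\big(m^2L\log(mL)+\log T\big),$$
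*and a $1$-reversible environment with a realizable oracle in which every reliable learner makes at least $L^{m/2}\sqrt T/72$ queries in expectation.*

Take $T=L^m$ and let $L\to\infty$. Since $3\cdot2^{m-1}<2^{m+1}$, the exponent $m/2$ of $\log|\Pi|$ in Theorem 3 cannot be lowered for any $m$.

If the chain does mix, we obtain a quadratic improvement over blocking in the dependence on the mixing time.

**Corollary 5** *In Theorem 3, suppose that $B=1$ and that $\|K^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$ whenever $\mu(s)>0$. Then the expected number of queries is at most $(c\log^3T)^{m+2}\,\mathfrak s_{\pi^*}(\mathfrak s_{\pi^*}\log|\Pi|)^{m/2}\sqrt\tau$.*

**Two Actions:** Let $Q_\Pi(T)$ be the supremum of the expected number of fresh times, over all $\pi^*\in\Pi$ and all $1$-reversible environments with a realizable oracle. This is the optimal expected query complexity for such environments. With two actions, its order of growth can be determined for every class.

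**Theorem 6** *If $|\mathcal A|=2$, then exactly one of the following holds.*

1. *$\mathfrak e<\infty$, and $Q_\Pi(T)\le\mathfrak e$.*
2. *$\mathfrak s<\mathfrak e=\infty$, and $c\sqrt T\le Q_\Pi(T)\le 2(12\mathfrak s+12)^{2\mathfrak s+1}\sqrt T$.*
3. *$\mathfrak s=\infty$, and $Q_\Pi(T)=T$.*

So the two-action classes that are reliably learnable with $o(T)$ queries from independent states are exactly those that are so learnable from stationary reversible chains. Some restriction on the actions is necessary here, and the constant cannot be made polynomial in $\mathfrak s$.

**Theorem 7** *(a) There is a class with countably many actions, $\mathfrak s\le3$, and $Q_\Pi(T)\ge T/72$ for all $T\ge 2$.*

*(b) For every $m\geq 1$ there is a class with two actions, $\mathfrak s\le c\,m^34^m$, and $Q_\Pi(T)\ge T/288$ at $T=2^{m^2}$. Hence the best coefficient of $\sqrt T$ valid for all two-action classes of star number at most $\mathfrak s$ is at least $\mathfrak s^{\Omega(\log\mathfrak s)}$.*

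**Massart Noise:** With a noisy oracle, reliability is required to hold with probability $1-\delta$. The learner executes the oracle's errors, and these could destroy reversibility. We therefore assume that they do not bias the motion.

**Definition 8** *The oracle has* Massart noise with gap $\Delta\in(0,1]$ *if $P(\pi^*(s)|s)\ge P(a|s)+\Delta$ for all $s$ and $a\ne\pi^*(s)$. It is* neutral *if $\sum_aP(a|s)P(\cdot|s,a)=K(s,\cdot)$ for all $s$.*

Every oracle is neutral when the transitions ignore the actions.

**Theorem 9** *Let $\Pi,m,\Lambda$ be as in Theorem 3. Consider a $B$-reversible environment whose oracle is neutral and has Massart noise with gap $\Delta$. With probability at least $1-2\delta$, the reliable algorithm* ReliableApprentice *of Hanneke et al. (2025) makes a number of queries at most*
$$(c\Lambda^3)^{m+1}\,\big(\mathfrak s_{\pi^*}\log|\Pi|\big)^{m/2}\,\frac{\sqrt{T\log(|\Pi|T/\delta)}}{\Delta}.$$

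Their bound for this algorithm, $O(\mathfrak e_{\pi^*}\Delta^{-2}\log(|\Pi|T/\delta))$, also remains valid. For bounded star number, the smaller of the two bounds is optimal for *every* class, up to factors polylogarithmic in $|\Pi|BT/\delta$.

**Theorem 10** *Let $\Delta\in(0,1]$, $\delta\le1/64$, $T\ge64/\Delta^2$, and $\mathfrak e_{\pi^*}\ge2$. There is a $1$-reversible environment with optimal policy $\pi^*$ and a neutral oracle with gap $\Delta$ in which every learner that is reliable under Massart noise with gap $\Delta$ makes, in expectation, a number of queries at least*
$$c\min\left\{\frac{\mathfrak e_{\pi^*}}{\Delta^2},\ \frac{\sqrt T}{\Delta}\right\}.$$

**Outline of the paper:** Section 3 proves Theorems 3 and 4 and Corollary 5. Section 4 proves Theorems 6 and 7. Section 5 treats noise, and Section 6 lists the questions left open.

## 3. Realizable Case

We begin with a tail bound for records of reversible chains. A *domination* is a relation $\succ$ on finite subsets of $\mathcal S$ with two properties:

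- $A\succ A'$ and $A'\succ A$ never both hold, even when $A=A'$.
- $A\succ A'$ remains true when $A$ is enlarged or $A'$ is shrunk.

For a sequence $(X_t)_{t\geq 0}$, write $X[u,v]=\{X_u,\dots,X_v\}$. Given a block length $\ell$, call $j\ge1$ a *record* if the $j$th block dominates everything before it:
$$X[(j-1)\ell+1,\,j\ell]\ \succ\ X[0,(j-1)\ell].$$

**Lemma 11** *Let $(X_t)_{t\ge0}$ be a stationary reversible chain, $\succ$ a domination, and $\ell,n,k$ positive integers. The number $N$ of records among $1,\dots,n$ satisfies*
$$\mathbb P\Big(N\ge e^2\log(4n)\sqrt{kn}\Big)\le e^{-k}.$$

**Proof** We may assume $k\le n$, since $N\le n$. Let $\mu$ be the stationary law, let $I_j$ indicate that $j$ is a record, and put
$$\kappa_j=\mathbb P\big(X[j\ell,2j\ell]\not\succ X[0,j\ell]\ \big|\ X_0,\dots,X_{j\ell}\big).$$
We show that records with large $\kappa_j$ are few, and that small values of $\kappa_j$ are unlikely.

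If $X[j\ell,2j\ell]\not\succ X[0,j\ell]$, then by monotonicity no index in $(j,2j]$ is a record. Hence at most $1+\log_2n$ of the records $j\le n$ have this property. Taking conditional expectations gives
$$\mathbb E\Big[\sum_{j\le n}I_j(\kappa_j+1/n)\ \Big|\ X_0\Big]\le2+\log_2 n=\log(4n).\tag{1}$$

Next, condition on $X_{j\ell}$. By reversibility and the Markov property, $A=X[0,j\ell]$ and $A'=X[j\ell,2j\ell]$ are independent and identically distributed. Moreover $\kappa_j=\phi(A)$, where $\phi(a)=\mathbb P(A'\not\succ a)$. Let $p=\mathbb P(\phi(A)\le\varepsilon)$. At least one of the two sets fails to dominate the other, so
$$p^2\le\mathbb P(\phi(A)\le\varepsilon,\ A'\not\succ A)+\mathbb P(\phi(A')\le\varepsilon,\ A\not\succ A')\le2p\varepsilon .$$
Thus $p\le2\varepsilon$ for every $\varepsilon>0$, and
$$\mathbb E\big[(\kappa_j+1/n)^{-1}\,\big|\,X_{j\ell}\big]\le\int_0^n\min\{1,2/y\}\,dy\le2\log(4n).\tag{2}$$

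Let $z=e^{-k/n}$, and define a positive operator on $L^2(\mu)$ by
$$(Rg)(x)=\sum_{j\le n}z^j\,\mathbb E[I_j\,g(X_{j\ell})\mid X_0=x].$$
Since $\sum_{j\geq 1}z^{2j}\le n/(2k)$, Cauchy–Schwarz together with (1) and (2) gives
$$\langle f,Rg\rangle^2\le\mathbb E\Big[f(X_0)^2\sum_{j\le n}I_j(\kappa_j+1/n)\Big]\sum_{j\le n}z^{2j}\,\mathbb E\Big[\frac{g(X_{j\ell})^2}{\kappa_j+1/n}\Big]\le\frac nk\log^2(4n)\,\|f\|^2\|g\|^2 .$$
So $\|R\|\le\rho:=\log(4n)\sqrt{n/k}$.

Suppose $j_1<\dots<j_k\le n$ are records, and set $j_0=0$. By monotonicity, each $j_i-j_{i-1}$ is a record of the sequence restarted at time $j_{i-1}\ell$. Summing over all such tuples and using the Markov property,
$$\mathbb E\binom Nk\le z^{-n}\langle1,R^k1\rangle\le(e\rho)^k .$$
If $N\ge e^2k\rho$, then $N\ge k$ and $\binom Nk\ge(N/k)^k\ge(e^2\rho)^k$. Markov's inequality finishes the proof. ∎

To apply the lemma, we say that one stretch of the trajectory dominates another if it retains more than half of the star number after the other has been learned. Few stretches can do so, and we recurse on the rest.

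**Proof of Theorem 3** An event concerning the states has probability at most $B$ times its probability under a stationary start. It therefore suffices to bound the number of fresh times of a stationary reversible chain $X_0,X_1,\dots$, with failure probability $\delta/B$. Let $n=2^h$ be the least power of two with $n\ge\max\{T,2\}$. Time $0$ contributes at most one, and we count the fresh times in $(0,n]$.

*A family of dominations.* Let $\sigma(A|G)$ be the largest length of a star centered at $\pi^*$ with states in $\mathrm{cl}(A)$ and policies in $V(G)$. For closed sets $F,G$, define
$$A\succ_{F,G}A'\quad\Longleftrightarrow\quad\sigma\big(A\cap F\,\big|\,(A'\cap F)\cup G\big)>\tfrac12\,\sigma(F|G).$$
This relation has the required monotonicity. Suppose it held in both directions, and take a witnessing star for each. The policies of the first star lie in $V(A'\cap F)$ and the states of the second lie in $\mathrm{cl}(A'\cap F)$, so these policies agree with $\pi^*$ on these states. The same holds with the stars exchanged. Their concatenation is therefore a star. It has states in $F$, policies in $V(G)$, and length greater than $\sigma(F|G)$, which is impossible. So $\succ_{F,G}$ is a domination.

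There are at most $|\Pi|^{\mathfrak s_{\pi^*}}$ closed sets. To see this, write the complement of a closed set as a union of sets $D_\pi$ with none redundant. Each set in the union has a private point, and these form a star. So the union has at most $\mathfrak s_{\pi^*}$ terms, and it can be padded with $D_{\pi^*}=\emptyset$.

*The good event.* Apply Lemma 11 for every pair of closed sets, every dyadic interval $I\subseteq(0,n]$, and every power of two $\ell\le|I|$, to the chain restarted at time $\min I-1$. By a union bound, with probability at least $1-\delta/B$ the following hold for some
$$1\le\lambda_0\le c\Lambda^{3/2},\qquad 1\le\lambda\le c\Lambda^{3/2}\sqrt{\mathfrak s_{\pi^*}\log|\Pi|}.$$

- For all $F,G,I,\ell$, at most $\lambda\sqrt{|I|/\ell}$ of the length-$\ell$ blocks of $I$ are records for $\succ_{F,G}$.
- For the single choice $I=(0,n]$, $F=\mathcal S$, $G=\mathrm{cl}(\emptyset)$, and all $\ell$, the same holds with $\lambda_0$ in place of $\lambda$.

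We work on this event from now on.

*The recursion.* For a dyadic interval $I\ne(0,n]$, let
$$F_I=\mathrm{cl}(\{X_t:t\in I\}),\qquad G_I=\mathrm{cl}(X[0,\min I-1]).$$
For $I=(0,n]$, let $F_I=\mathcal S$ and $G_I=\mathrm{cl}(\emptyset)$. Write $\sigma_I=\sigma(F_I|G_I)$ and $b_j=(3h\lambda)^j$. We claim that every dyadic $I\ne(0,n]$ with $\sigma_I<2^j$ contains at most $b_j\sqrt{|I|}$ fresh times.

A fresh time in $I$ gives a star of length one, so there are none if $\sigma_I=0$. This covers $j=0$. Now let $j\ge1$ and $\sigma_I\ge1$. Call a dyadic $J\subseteq I$ *heavy* if $\sigma_J>\sigma_I/2$, and *light* otherwise. In particular $I$ is heavy. For $J\subsetneq I$, the states visited in $J$ lie in $F_I$, and
$$X[\min I-1,\min J-1]\cup G_I\subseteq G_J .$$
Hence every heavy $J\subsetneq I$ is a record for $\succ_{F_I,G_I}$. So there are at most $\lambda\sqrt{|I|/\ell}$ heavy intervals of each length $\ell$.

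Every time in $I$ either forms a heavy interval of length one, or lies in a light interval whose parent is heavy. A light interval has $\sigma_J<2^{j-1}$. By induction, the number of fresh times in $I$ is at most
$$\lambda\sqrt{|I|}+\sum_{\ell=2,4,\dots,|I|}2\lambda\sqrt{|I|/\ell}\cdot b_{j-1}\sqrt{\ell/2}\ \le\ 3h\lambda\, b_{j-1}\sqrt{|I|},$$
which proves the claim.

Finally, $\sigma_{(0,n]}=\mathfrak s_{\pi^*}<2^{m+1}$. The same step, with $\lambda_0$ in place of $\lambda$, bounds the number of fresh times in $(0,n]$ by $3h\lambda_0b_m\sqrt n$. Since $h\le c\Lambda$ and $n\le 2T$, the theorem follows. ∎

**Proof of Corollary 5** Cut the trajectory into blocks of length $\ell=2\tau\lceil\log T\rceil$, extending the last block if necessary. By submultiplicativity, $\|K^\ell(s,\cdot)-\mu\|_{\rm TV}\le T^{-2}$. So the blocks of either parity are, jointly, within total variation distance $1/T$ of independent copies.

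Among any $i$ blocks, at most $\mathfrak s_{\pi^*}$ contain a state outside the closure of the others, since such states give a star. By exchangeability, the $i$th block of a given parity contains a fresh time with probability at most $\mathfrak s_{\pi^*}/i+1/T$. The expected number of blocks containing a fresh time is thus $O(\mathfrak s_{\pi^*}\log T)$.

Now apply Theorem 3 to each block, with horizon $\min\{\ell,T\}$ and $\delta=1/(2T^2)$. Outside an event of probability $1/T$, no block contributes more than $(c\log^3T)^{m+1}(\mathfrak s_{\pi^*}\log|\Pi|)^{m/2}\sqrt\ell$ queries. Multiplying the two bounds gives the result. ∎

We turn to the lower bound. A walk on a graph of large girth rarely backtracks, and a path in it is determined by its two ends. We nest $m$ such walks, running at different speeds, inside a slow walk on a cycle.

**Proof of Theorem 4** Let $d=4mL$. By Erdős and Sachs (1963), there is a $d$-regular graph of girth greater than $2d$ whose vertex set $W$ has size at most $4d^{2d+1}$. Call a path *short* if it has at most $d$ edges. Two vertices are joined by at most one short path, and a non-backtracking walk with at most $d$ steps is a short path.

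*The class.* Let $\mathcal S=\{1,\dots,4T\}\times W^m$, with coordinates numbered $0,\dots,m$, and let $\pi^*\equiv0$. Every other policy is specified by a number $v_0\in\{1,\dots,4T\}$ and oriented short paths $\Gamma_1,\dots,\Gamma_m$, possibly of length zero, with last vertices $v_1,\dots,v_m$. It takes action $0$ at $x$ if

- $x_0<v_0$, or
- for some $j\ge1$, we have $(x_0,\dots,x_{j-1})=(v_0,\dots,v_{j-1})$ and $x_j\in\Gamma_j\setminus\{v_j\}$.

Otherwise it takes action $1$. There are at most $2|W|d^d$ oriented short paths, which gives the bound on $|\mathcal S||\Pi|$.

*The star number.* If a policy is $0$ at $x$, then it is $0$ at every state with a smaller zeroth coordinate. So all states of a star have the same zeroth coordinate. Let $r_j$ be the largest length of a star whose states share coordinates $0,\dots,j-1$. Then $r_{m+1}\le1$. We show that $r_j\le\max\{2r_{j+1},3\}$, which yields $\mathfrak s_{\pi^*}=r_1\le3\cdot2^{m-1}$.

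Take such a star of length at least $4$. If its states have at most two distinct $j$th coordinates, its length is at most $2r_{j+1}$. Suppose instead that three of its states have distinct $j$th coordinates $u_1,u_2,u_3$.

Each policy of the star is non-constant on the states with the common prefix, so $(v_0,\dots,v_{j-1})$ equals that prefix. On these states, such a policy is $0$ if $x_j\in\Gamma_j\setminus\{v_j\}$ and is $1$ if $x_j\notin\Gamma_j$. The path $\Gamma_j$ of the policy paired with a fourth state therefore contains $u_1,u_2,u_3$, say with $u_2$ in the middle. The path $\Gamma_j$ of the policy paired with the second state contains $u_1$ and $u_3$. By uniqueness of short paths, it contains $u_2$ as an interior vertex. That policy is then $0$ at its own state, a contradiction.

*The environment.* Regard $\{1,\dots,4T\}$ as a cycle. At each step, independently choose a level $J\in\{0,\dots,m\}$ with $\mathbb P(J\le j)=L^{j-m}$, and move coordinate $J$ to a uniformly random neighbor. This kernel is symmetric. We start from the uniform distribution.

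Fix $t\le T$, and consider the steps taken before time $t$. Let $n_0$ count the steps of level $0$. For $j\ge1$, let $n_j$ count the steps of level $j$ since the last step of a lower level, or since the start if there was none. Let $\Gamma_j$ be the walk traced in $W$ by these $n_j$ steps.

A step of level at most $j$ has level below $j$ with probability $1/L$, so $\mathbb En_j\le L$ for $j\geq 1$. Hence $n_j>d$ has probability at most $L/d=1/(4m)$. Also, $\Gamma_j$ backtracks with probability at most $\mathbb En_j/d\le1/(4m)$. Finally, $\mathbb En_0\le T/L^m$. So with probability at least $1/4$, all the $\Gamma_j$ are short paths and $n_0\le4T/L^m$.

The starting point and the directions of the walk on the cycle are independent of this event and of $n_0$. With probability $1/2$ that walk starts in $(T,3T]$, and then it cannot wrap around. After $n_0$ steps, a simple random walk is strictly above all its earlier positions with probability at least $1/(4\sqrt{n_0+1})$ (Feller, 1968, Chapter III). Since $n_0+1\le 5T/L^m$, all these events occur together with probability at least
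$$\frac1{32\sqrt{5T/L^m}}\ge\frac{L^{m/2}}{72\sqrt T}.$$

When they do, take the policy with $(v_0,\dots,v_m)=s_t$ and paths $\Gamma_1,\dots,\Gamma_m$. It equals $1$ at $s_t$. For $t'<t$, let $j$ be the lowest level of a step between times $t'$ and $t$. If $j=0$, the zeroth coordinate of $s_{t'}$ is below $v_0$. Otherwise $s_{t'}$ agrees with $s_t$ in the coordinates below $j$, and its $j$th coordinate lies in $\Gamma_j\setminus\{v_j\}$. In both cases the policy is $0$ at $s_{t'}$. So $t$ is fresh, and summing over $t$ completes the proof. ∎

## 4. Two Actions

For two actions, the union bound over closed sets can be replaced by a coloring. Let $\mathcal D$ be a family of subsets of a set $X$. A *flag* is a pair $(x,D)$ with $x\in D\in\mathcal D$. Two flags $(x,D)$ and $(x',D')$ *cross* if $x\notin D'$ and $x'\notin D$. A list of pairs $(x_i,D_i)\in X\times\mathcal D$ is a *matching* if $x_i\in D_j\Leftrightarrow i=j$, and a *co-matching* if $x_i\in D_j\Leftrightarrow i\ne j$. Let $a$ and $b$ be the largest lengths of a matching and a co-matching.

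**Lemma 12** *Let $r\ge 1$. If $a,b\le r$ and $a+b\le n$, then the flags can be colored with $(12r)^n$ colors so that crossing flags receive different colors.*

**Proof** By the de Bruijn–Erdős compactness theorem, we may assume that $X$ is finite. We use induction on $n$. If $n=0$, there are no flags. Let $n\ge1$ and $f=(12r)^{n-1}$.

Fix $E\in\mathcal D$, and let $\mathcal N(E)$ consist of $E$ and the sets incomparable with $E$ under inclusion. We first color the flags $(x,D)$ with $D\in\mathcal N(E)$. Those with $D=E$ need one color. The others fall into two groups.

*Flags with $x\notin E$.* Choose a minimal $Y\subseteq E$ such that every set incomparable with $E$ misses a point of $Y$. Minimality gives a co-matching of length $|Y|$, so $|Y|\le r$. For $y\in Y$, consider the traces on $X\setminus E$ of the sets that miss $y$. Any matching among them can be extended by $(y,E)$, so the induction hypothesis applies to these traces. This group therefore needs at most $rf$ colors.

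*Flags with $x\in E$.* Choose a minimal $Y\subseteq X\setminus E$ that meets every set incomparable with $E$. Minimality gives a matching, so $|Y|\le r$. For $y\in Y$, consider the traces on $E$ of the sets that contain $y$. Any co-matching among them can be extended by $(y,E)$. Again $rf$ colors suffice.

Thus the flags of $\mathcal N(E)$ need at most $3rf$ colors.

Now form the graph on $\mathcal D$ that joins incomparable sets. Crossing flags have adjacent sets, so different components may reuse colors. In a component, take a shortest path $E_0,\dots,E_q$ from a set of least cardinality to a set of greatest cardinality.

Every $D$ in the component lies in some $\mathcal N(E_p)$. Otherwise $D$ is strictly comparable with each $E_p$, and $E_0\subsetneq D\subsetneq E_q$. Then $E_p\subsetneq D\subsetneq E_{p+1}$ for some $p$, although $E_p$ and $E_{p+1}$ are incomparable.

Assign to each $D$ one such index $p(D)$. Since the path is shortest, the indices of adjacent sets differ by at most $3$. Take four disjoint palettes of $3rf$ colors. Color the flags of $D$ as in the coloring of $\mathcal N(E_{p(D)})$, using the palette numbered $p(D)\bmod4$. ∎

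**Proof of Theorem 6** The three cases are exhaustive and exclusive because $\mathfrak s\le\mathfrak e$. The fresh times yield an eluder sequence, which proves case 1. In case 3, draw the states independently and uniformly from a star of length $r$. As $r\to\infty$, the probability that all $T$ states are distinct tends to one, and then every time is fresh. The lower bound in case 2 is Theorem 10 with $\Delta=1$, together with $Q_\Pi(T)\ge1$ for $T<64$.

For the upper bound, let $\mathcal D=\{D_\pi:\pi\in\Pi\}$. A matching is a star, so $a\le\mathfrak s$. Since there are only two actions, the first $b-1$ pairs of a co-matching of length $b$ form a star centered at its last policy. So $b\le\mathfrak s+1$, and Lemma 12 gives a coloring with $\chi=(12\mathfrak s+12)^{2\mathfrak s+1}$ colors.

Fix a color, and write $x\to x'$ if some flag $(x,D)$ of this color has $x'\notin D$. We never have both $x\to x'$ and $x'\to x$. If $t$ is fresh, then for some color, $s_t\to s_u$ for all $u<t$.

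Let $q(x)$ be the probability that, for the chain started at $x$, each of the next $t-1$ states $x'$ satisfies $x\to x'$. By reversibility,
$$\mathbb P(s_t\to s_u\text{ for all }u<t)=\mathbb E_\mu q .$$
For $i\le t$, consider the event that $s_i\to s_u$ for all $u\le t$ with $u\ne i$. These $t$ events are disjoint. Given $s_i$, the past and the future are independent runs of the chain from $s_i$, so each event has probability at least $\mathbb E_\mu q^2$. Hence
$$\mathbb E_\mu q\le(\mathbb E_\mu q^2)^{1/2}\le t^{-1/2}.$$
Summing over colors and over $t$ gives $Q_\Pi(T)\le2\chi\sqrt T$. ∎

**Proof of Theorem 7** (a) For each $T\ge2$, take the construction of Theorem 4 with $m=1$ and $L=T$. Let $\mathcal S$ be the disjoint union of these state spaces, and let $\pi^*\equiv0$. Every other policy keeps its set of zeros, and on all remaining states of $\mathcal S$ it takes an action used by no other policy. Fresh times are preserved, so $Q_\Pi(T)\ge T/72$.

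In a star of length at least $3$ centered at $\pi^*$, any two states are zeros of a third policy. So the star lies within one construction, and its length is at most $3$. In a star of length at least $2$ centered at $\pi\ne\pi^*$, the center agrees with some other policy at each state. It is therefore $0$ at all these states, and the list is also a star centered at $\pi^*$. Thus $\mathfrak s\le3$.

(b) Take the construction of Theorem 4 with $L=2^m$ and $T=L^m$. Put $a=3\cdot2^{m-1}$ and $M=|\mathcal S||\Pi|$, so that $\log M=O(m^32^m)$. In the table of values $\pi(s)$, change each $1$ to $0$ independently with probability $1/2$. On any trajectory, each fresh time remains fresh with probability at least $1/2$. So the expected number of fresh times is still at least $T/144$.

Suppose the new class has a star of length $2u$, with any center. Restricting to $u$ states on which the center is constant gives a $u\times u$ submatrix equal to the identity matrix or its complement. Fix the rows and columns of such a submatrix. The complement appears with probability at most $2^{-u(u-1)}$. For the identity to appear, the original submatrix must have ones on its diagonal. Since the original class has $\mathfrak s_{\pi^*}\le a$, each principal submatrix of order $a+1$ then also has a one off the diagonal. By Turán's theorem there are at least $u(u-a)/(2a)$ such ones, and all must be erased.

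A star of length $2u$ therefore exists with probability at most $2M^u2^{-u(u-a)/(2a)}$. This is below $1/288$ for $u=\lceil a(2\log M+21)\rceil$. Such outcomes contribute at most $T/288$ to the expected number of fresh times. So some outcome has both $\mathfrak s<2u=O(m^34^m)$ and $Q_\Pi(T)\ge T/288$. ∎

## 5. Massart Noise

We use the following facts from Hanneke et al. (2025, proof of Theorem 6 and displays (5)–(6)). ReliableApprentice maintains a shrinking set $V\subseteq\Pi$. It queries when the policies in $V$ disagree at the current state, and otherwise takes their common action. Under Massart noise with gap $\Delta$, there is an event of probability at least $1-\delta$ on which, in all rounds, $\pi^*\in V$ and every $\pi\in V$ differs from $\pi^*$ in at most
$$k=\big\lceil c\Delta^{-2}\log(|\Pi|T/\delta)\big\rceil$$
of the rounds queried so far.

**Proof of Theorem 9** Call $t$ *$k$-fresh* if some $\pi\in\Pi$ has $s_t\in D_\pi$, while $s_u\in D_\pi$ for at most $k$ times $u<t$. On the event above, the policies in $V$ agree with $\pi^*$ in all earlier unqueried rounds. So every query is made at a $k$-fresh time.

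Consider the modified process in which each unqueried action is replaced by $\pi^*(s_t)$. It can be coupled to coincide with the actual process on that event. By neutrality, its states form a Markov chain with kernel $K$. It therefore suffices to bound the number $N$ of $k$-fresh times of the stationary chain, with failure probability $\delta/B$. We may assume $k<T$, since otherwise $N\le T\le\sqrt{kT}$.

Extend the chain to infinite time, and select each time independently with probability $p=1/(2k)$. The selected states form a stationary reversible chain with kernel $\sum_{j\ge1}p(1-p)^{j-1}K^j$. Let $n=\lceil32T/k\rceil$. Let $q\ge1$ be the bound of Theorem 3 on the number of fresh times among the first $n$ states of this chain, with failure probability $\delta/(64B)$.

Fix a trajectory with $N>8kq$, and fix a witnessing policy for each $k$-fresh time. Let $Y$ count the selected $k$-fresh times whose witness disagrees with $\pi^*$ at no earlier selected time. All of them are fresh in the selected chain. Since $pN\geq 1$,
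$$\mathbb EY\ge pN(1-p)^k\ge pN/2,\qquad\mathbb EY^2\le pN+(pN)^2\le2(pN)^2 .$$
By the Paley–Zygmund inequality, $Y\ge pN/4>q$ with probability at least $1/32$. By Markov's inequality, more than $n$ times in $[1,T]$ are selected with probability at most $1/64$. So, given such a trajectory, the selected chain violates the bound $q$ with probability at least $1/64$.

It follows that $\mathbb P(N>8kq)\le\delta/B$. Since $k\sqrt n=O(\sqrt{kT})$, this is the claimed bound. ∎

For the lower bound, we walk slowly back and forth along an eluder sequence.

**Proof of Theorem 10** Let $k=1+\lfloor1/(32\Delta^2)\rfloor$, so that $32k\le T$. Let $M\geq 2$ be the largest even integer not exceeding $\min\{\mathfrak e_{\pi^*},\sqrt{T/(8k)}\}$. Take an eluder sequence $(x_i,\pi_i)_{i\le M}$.

The chain starts uniformly on the path $x_1,\dots,x_M$. Whatever the action, it moves to each existing neighbor with probability $1/(4k)$, and otherwise stays in place. This environment is $1$-reversible. At $x_i$, the oracle answers $\pi^*(x_i)$ with probability $(1+\Delta)/2$, and $\pi_i(x_i)$ otherwise. Off the path it answers according to $\pi^*$.

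Fix $i>M/2$. Let $H_i$ be the event that the chain starts in the lower half of the path, first reaches $x_i$ within $T/2$ steps, and then stays for $k-1$ further steps. From any start, the expected time to reach $x_M$ is at most $\sum_{j<M}4kj\le T/4$. Also $(1-1/(2k))^{k-1}\ge1/2$. Hence $\mathbb P(H_i)\ge1/8$.

Define an alternative environment with the same transitions and optimal policy $\pi_i$. Its oracle is unchanged at $x_1,\dots,x_{i-1}$, has the two probabilities exchanged at $x_i$, and answers according to $\pi_i$ elsewhere. This oracle also has gap $\Delta$, and $H_i$ has the same probability.

Condition on $H_i$. The learner's decisions in its first $k$ rounds at $x_i$ can depend on at most $k-1$ answers whose law differs between the two environments. If $k>1$, their total Kullback–Leibler divergence is at most
$$(k-1)\Delta\ln\frac{1+\Delta}{1-\Delta}\le4(k-1)\Delta^2\le\frac18 .$$
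If $k=1$, it is zero. By Pinsker's inequality, the two laws of these decisions are within total variation distance $1/4$.

In the alternative environment, reliability implies that the learner takes $\pi^*(x_i)$ without querying, in one of these rounds, with conditional probability at most $8\delta\le1/8$. In the original environment this probability is therefore at most $3/8$. There, by reliability, the learner takes some other action without querying with conditional probability at most $1/8$. So it queries in all $k$ rounds with conditional probability at least $1/2$.

Summing over $i>M/2$, the expected number of queries is at least $Mk/32$. Since $k\ge1/(32\Delta^2)$, the theorem follows. ∎

## 6. Conclusions and Future Directions

For classes of bounded star number, reversibility lowers the cost of reliable apprenticeship learning from as much as $T$ to about $\sqrt T$, however slowly the environment mixes. Three questions remain open.

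- For two actions, the best coefficient of $\sqrt T$ lies between $\mathfrak s^{\Omega(\log\mathfrak s)}$ and $\mathfrak s^{O(\mathfrak s)}$. We have not determined it.
- We do not know whether Theorem 6 extends to every finite action set. Theorem 3 covers such action sets only for finite classes.
- Theorem 9 assumes a neutral oracle. Without neutrality, the decision to query also steers the state, and a learner might benefit from querying where it already knows the answer.
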